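# The best rate of weighted time averages for improper target distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Athreya and Roy showed that the time average along a recurrent chain with an improper target tends to zero, and they repaired it with a random normalization. We determine how far it can be repaired with nonrandom weights. Consider a regenerative sequence with an improper occupation measure, whose regenerations are its visits to a set $\Delta$. No real weights estimate the mass of $\Delta$ from $n$ observations with error $O_P(n^{-\beta})$ if $\beta>1-1/\sqrt2$. For reversible Markov chains the threshold is $1/4$. Both exponents are sharp. For every improper target with a locally integrable density on $\mathbb R^d$, we construct chains that attain them, up to logarithms, on all bounded functions with bounded support. More generally, we find the best exponent for each moment index of the excursion time. If the excursion time has a regularly varying tail with index in $(-1,0)$, the best rate is $(\log n)^{-1/2}$.

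**AMS subject classifications:** Primary 65C05; secondary 60K05, 60J10.

**Keywords and phrases:** Improper target, lower bound, null recurrence, regenerative sequence, summability method.

## 1. Introduction

Let $\pi$ be a measure on $S$, and suppose that $\lambda=\int_S f\,d\pi$ is to be estimated from a recurrent Markov chain $\{X_n\}_{n\ge0}$ with invariant measure $\pi$. If $\pi(S)=1$, the time average is consistent, and its error is typically of order $n^{-1/2}$. If $\pi(S)=\infty$, Athreya and Roy [5] showed that it tends to zero for every integrable $f$. Their remedy is the *regeneration estimator*
$$\hat\lambda_n=\frac1{N_n}\sum_{j=0}^nf(X_j),$$
where $N_n$ counts the regenerations up to time $n$. Confidence intervals for it were derived in [6].

Corollary 1 of [5] offers a second estimator, which has a nonrandom normalization but needs many independent runs. This raises the question of what one run can achieve with a *weighted time average*
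$$\tilde\lambda_n(f)=\sum_{j=1}^n w_{n,j}f(X_j).\tag{1.1}$$
Here the $w_{n,j}$ are arbitrary real constants, which may depend on the law of the chain. The form (1.1) covers rescaling, burn-in, thinning, tapering and linear extrapolation.

Rescaling alone never gives strong consistency. This goes back to Chow and Robbins [8] and Aaronson [1]. The result was extended to symmetric sums in [3], and that extension was made quantitative in [13]. On the other hand, Chung and Erdős [9] found that logarithmic weights work for random walks; see [2, 10, 14] for extensions and refinements. These papers concern particular families of weights. We know of no earlier lower bound on the rate that covers all weights, and of no null recurrent example with a polynomial rate.

In this paper we show that, for sequences that regenerate at their visits to a set, the best polynomial rate has exponent
$$1-1/\sqrt2=0.2928\ldots$$
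For reversible chains the exponent is $1/4$. The lower bounds concern the indicator of the regeneration set and hold for infinitely many $n$. The chains that beat $1/4$ use arithmetic: the time of a regeneration nearly reveals how many regenerations preceded it.

Section 2 states the lower bounds, and Section 3 gives algorithms that attain them. Examples and concluding remarks are in Sections 4 and 5. The main estimates are in Appendix A, the theorems are proved in Appendix B, and two technical lemmas appear in Appendix C.

## 2. Lower bounds for regenerative sequences

A sequence is *regenerative* if random times $0=T_0<T_1<\cdots$ cut it into iid excursions. Let $\tau_k=T_k-T_{k-1}$, $\tau=\tau_1$ and $N_n=\max\{k:T_k\le n\}$. The occupation measure is $\pi(A)=E\sum_{j<T_1}I_A(X_j)$, so $\pi(S)=E\tau$.

**Definition 1.** A regenerative sequence is *atomic* if its regeneration times are exactly its visits to a set $\Delta$. Its *moment index* is $\alpha=\sup\{a\ge0:E\tau^a<\infty\}$.

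In this case $\pi(\Delta)=1$, and $0\le\alpha\le1$ if $\pi$ is improper. Every irreducible recurrent chain on a countable space is atomic, with $\Delta$ its starting state. Any regenerative sequence becomes atomic when the regeneration indicator is added to its state. Put
$$\beta^*(\alpha)=\min\Big\{\frac\alpha2,\ \frac{2-\alpha}{6-2\alpha}\Big\},\qquad \beta^{\rm rev}(\alpha)=\frac{\alpha}{2+2\alpha}.$$
On $[0,1]$, the maximum of $\beta^*$ is $1-1/\sqrt2$, attained at $\alpha=2-\sqrt2$. The maximum of $\beta^{\rm rev}$ is $1/4$.

**Theorem 1.** *Let $\{X_n\}$ be atomic, with $\pi(S)=\infty$ and moment index $\alpha$. There is $\delta>0$, depending only on the law of $\tau$, with the following properties.*

*(i) If $\beta>\beta^*(\alpha)$, there are infinitely many $n$ such that*
$$P\Big(\Big|\sum_{j=1}^nw_jI_\Delta(X_j)-1\Big|>n^{-\beta}\Big)>\delta\quad\text{for all }w\in\mathbb R^n.$$

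*(ii) If $\{X_n\}$ is a Markov chain reversible with respect to $\pi$, the same holds for $\beta>\beta^{\rm rev}(\alpha)$.*

*In particular, $\tilde\lambda_n(I_\Delta)-1$ is not $O_P(n^{-\beta})$ for any such $\beta$ and any weights.*

**Remark 1.** The starting state plays no special role. Take an irreducible null recurrent chain on a countable space, any initial state, and weights with $w_{n,j}\to0$ for each fixed $j$. Then, for every state $y$ and every $\beta>1-1/\sqrt2$, the error $\tilde\lambda_n(I_{\{y\}})-\pi(y)$ is not $O_P(n^{-\beta})$. To see this, condition on a possible time $t$ of the first visit to $y$, divide the later weights by $\pi(y)-w_{n,t}$, and apply Theorem 1.

The universal bound extends to chains without atoms.

**Corollary 1.** *Let $\{X_n\}$ be a Harris recurrent chain with improper invariant measure $\pi$. Suppose $P(x,\cdot)\ge\eta\nu(\cdot)$ for $x\in U$, where $\eta>0$, $\pi(U)>0$ and $\nu$ is a probability measure on $U$. Let $U'\subset U$ satisfy $0<\nu(U')<1$. If $\tilde\lambda_n(f)-\lambda=O_P(n^{-\beta})$ from every starting point, for both $f=I_U$ and $f=I_{U'}$, then $\beta\le1-1/\sqrt2$.*

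Under the tail assumption of [5, Theorem 2], much less is possible. Write $\xi^*=\sum_{j<T_1}|f(X_j)|$.

**Theorem 2.** *Let $\{X_n\}$ be atomic, and let $P(\tau>x)$ be regularly varying with index $-\alpha$, where $0<\alpha<1$.*

*(i) There are $c,\delta>0$ such that, for all large $n$ and all weights,*
$$P\big(|\tilde\lambda_n(I_\Delta)-1|>c/\sqrt{\log n}\big)>\delta.$$

*(ii) The weights $w_{n,j}=E\min\{\log(1+\tau/j),\log(n/j)\}/\log n$ give $\tilde\lambda_n(f)-\lambda=O_P(1/\sqrt{\log n})$ whenever $E(\xi^*)^2<\infty$.*

The weights in (ii) are a variant of those of Chung and Erdős, and this order of error is familiar for logarithmic averages (compare [10]). The new statement is (i).

## 3. Algorithms that attain the bounds

**Theorem 3.** *Let $0<\alpha\le1$, and let $\pi$ be an improper measure on $\mathbb R^d$ with a locally integrable density.*

*(i) There are an atomic Harris recurrent chain, with invariant measure $\pi$ and moment index $\alpha$, nonnegative weights, and a constant $C$ such that*
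$$\tilde\lambda_n(f)-\lambda=O\big(n^{-\beta^*(\alpha)}(\log n)^C\big)\quad\text{a.s.}$$
*This holds from every starting point and for every bounded measurable $f$ with bounded support.*

*(ii) The same holds for a reversible chain, with $\beta^{\rm rev}(\alpha)$ in place of $\beta^*(\alpha)$.*

We first describe the chains. Let $L_0=1$, and choose integers $L_i$ with $\log L_i\ge L_{i-1}$. Put $q_i=L_i^{-\alpha}$ for $i\ge1$, with $L_1$ so large that $q_0:=1-\sum_{i\ge1}q_i\ge1/2$. At state $0$, choose a *level* $i$ with probability $q_i$. If $i=0$, stay at $0$. If $i\ge1$, proceed in one of two ways.

- In the *loop chain*, pass through the states $(i,1),\dots,(i,L_i-1)$ and return to $0$.
- In the *star chain*, move to the state $i$. From there, return to $0$ with probability $1/(L_i-1)$ at each step, and otherwise stay.

In both chains an excursion of level $i$ has mean length $L_i$. Thus $E\tau=\infty$ and the moment index is $\alpha$. The star chain is reversible.

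Let $\pi_0$ be the occupation measure of either chain $\{Z_n\}$. Partition $\mathbb R^d$ into bounded concentric shells $S_z$ with $\pi(S_z)=\pi_0(z)$. Given $\{Z_n\}$, draw the $X_n$ independently from $\pi(\cdot\mid S_{Z_n})$. This is the randomization of [5, Theorem 5]. The result is a Harris chain with invariant measure $\pi$ and atom $\Delta=S_0$, and it is reversible if $\{Z_n\}$ is. A bounded set meets only finitely many shells. These chains also satisfy the minorization in Corollary 1, with $U=\Delta$, so that corollary is sharp.

Each estimator has the form $K^{-1}\sum_{t\in G}f(X_t)$, where the nonrandom set $G$ is meant to pick out the first $K$ excursions. Put
$$m_i=\sum_{j\le i}q_jL_j,\qquad K_i=\lfloor L_{i+1}^\alpha/\log L_{i+1}\rfloor,\qquad\Lambda=(\log n)^3.$$
Fix a level $i\ge1$ with $L_i\le n$, and write $L=L_i$, $q=q_i$.

**Algorithm I** (either chain):

1. Choose an integer $K$ with $\Lambda^4/q\le K\le\min\{K_i,\,n/m_i\}$.
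2. Take $G=\{t:1\le t\le Km_i\}$.

**Algorithm II** (loop chain):

1. Choose an integer $K$ with $\Lambda^4/q\le K\le\min\{qL^2/\Lambda^4,\,n/(2m_i)\}$. Put $a=2\Lambda\sqrt{Kq}$ and $b=2\Lambda\sqrt K$.
2. Let $G$ consist of the $t\ge1$ for which there are integers $J$ and $0\le k\le K$ with
$$|J-kq|\le a,\qquad|t-JL-km_{i-1}|\le b.$$

Algorithm II in effect recovers from $t$ the number $J$ of long excursions completed so far. It then reads the number of short excursions from the remainder. The proof of Theorem 3 specifies which algorithm to use for each $n$.

## 4. Examples

Suppose $E(\xi^*)^2<\infty$. By the law of the iterated logarithm, the regeneration estimator has error $O(\sqrt{\log\log N_n/N_n})$. By the Marcinkiewicz–Zygmund law, this is $O(n^{-\beta})$ a.s. for every $\beta<\alpha/2$. The table compares this exponent with the best ones for weighted time averages.

| $\alpha$ | Regeneration estimator | Best chain and weights | Best reversible chain and weights |
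|---|---|---|---|
| $1/2$ | $1/4$ | $1/4$ | $1/6$ |
| $2-\sqrt2$ | $1-1/\sqrt2$ | $1-1/\sqrt2$ | $0.184\ldots$ |
| $1$ | $1/2$ | $1/4$ | $1/4$ |

Thus nonrandom weights can match the exponent $\alpha/2$ precisely when $\alpha\le2-\sqrt2$. Beyond that point, their best exponent *decreases* as the excursion tail gets lighter.

Algorithms I and III of [5] are driven by the simple symmetric random walk, so Theorem 2 applies with $\alpha=1/2$. There the regeneration estimator has exponent $1/4$, while the best weighted time average has rate $(\log n)^{-1/2}$. The uniform random walks in Algorithm II of [5] are covered by Corollary 1.

## 5. Concluding remarks

Theorems 1 and 3 identify the optimal exponents, but not the optimal logarithmic factors. The lower bounds exhibit particular integrands on which every scheme fails; they are not claimed for every $f$. The chains of Section 3 mark the limit of what is possible and are not proposed for practical use. For the random walk algorithms above, the results show that a polynomial rate requires something beyond nonrandom weights, such as the random normalization of [5].

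# Appendices

## Appendix A: Results on weighted renewal sums

Assume $E\tau=\infty$. Constants $C,c>0$ depend only on the law of $\tau$. Let $w$ be a real function vanishing outside $\{1,\dots,n\}$, and put
$$W=\sum_{k\ge1}w(T_k),\qquad A_k=\sum_{j<k}w(T_j).$$
Throughout this appendix we assume that, for some $z>0$ and $\delta\le1/5$,
$$P(|W-z|>\sqrt\delta)\le\delta.\tag{A.1}$$
Suppose some weights estimate $\pi(\Delta)=1$ to within $\epsilon$ with probability at least $1-\delta$. Multiplying them by $z=\sqrt\delta/\epsilon$ gives (A.1). Our aim is therefore to bound $z$ from above.

We use an exponential martingale, as in the classical theory of random series. Let $\|\cdot\|$ be the norm of complex $L^2[0,1]$, and write $\operatorname{Var}Y=E\|Y-EY\|^2$. Define $\psi(t)\in L^2[0,1]$ by
$$\psi(t)(s)=E\exp\Big\{\mathrm is\sum_{j\ge0}w(t+T_j)\Big\},$$
and put
$$e_k=E\operatorname{Var}(\psi(T_k)\mid T_{k-1}),\qquad\mathcal E=\sum_{k\ge1}e_k.$$

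**Lemma 1.** *We have $\mathcal E\le5\delta$. There is an event $\Omega_0$, of probability at least $1-141\delta$, on which $z\le1+|W|$, such that for all nonrandom $1\le k_0<k_1<\cdots$,*
$$E\Big[I_{\Omega_0}\sum_r\min\{1,(A_{k_{r+1}}-A_{k_r})^2\}\Big]\le14\Big(\mathcal E+\sum_rE\|\psi(T_{k_{r+1}})-\psi(T_{k_r})\|^2\Big).$$

*Proof.* Consider the martingale
$$M_k=E[e^{\mathrm isW}\mid\tau_1,\dots,\tau_k]=e^{\mathrm isA_k}\psi(T_k).$$
Since $A_k$ is determined by $\tau_1,\dots,\tau_{k-1}$, we have $E\|M_k-M_{k-1}\|^2=e_k$. Hence
$$\mathcal E=1-\|M_0\|^2=\operatorname{Var}(e^{\mathrm isW})\le E\min\{4,(W-z)^2\}\le5\delta.$$

The sequence $1-\|\psi(T_k)\|^2=1-\|M_k\|^2$ is a nonnegative supermartingale starting at $\mathcal E$. It ever exceeds $1/28$ with probability at most $140\delta$. Let $\Omega_0$ be the event that it never does and that $|W-z|\le1$.

For $k<l$ and $D=A_l-A_k$,
$$(e^{\mathrm isD}-1)\psi(T_l)=e^{-\mathrm isA_k}(M_l-M_k)-(\psi(T_l)-\psi(T_k)).\tag{A.2}$$
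Now
$$\|e^{\mathrm isD}-1\|^2=2\Big(1-\frac{\sin D}D\Big)\ge\frac27\min\{1,D^2\},\qquad\sup_s|e^{\mathrm isD}-1|^2\le4\min\{1,D^2\}.$$
Since $|\psi|\le1$, on $\Omega_0$ the left side of (A.2) has squared norm at least $(\frac27-\frac4{28})\min\{1,D^2\}$. Take squared norms in (A.2), sum over consecutive $k_r$, and use the orthogonality of martingale increments. ∎

For any bounded $L^2[0,1]$-valued $F$, the Efron–Stein inequality [11] and symmetry give
$$\operatorname{Var}F(T_k)\le k\,E\operatorname{Var}(F(T_k)\mid T_{k-1}).\tag{A.3}$$
Let $u_t=\sum_{j\ge0}P(T_j=t)$ and $\|F\|_u^2=\sum_tu_t\|F(t)\|^2$. Write $\psi_a=\psi(\cdot+a)$ and $g_k=E\psi_{T_k}$. Applying (A.3) to each $\psi_t$ gives
$$E\|\psi_{T_k}-g_k\|_u^2\le k\sum_{j\ge0}e_{j+k}\le k\mathcal E.\tag{A.4}$$
Consequently, for $l=k+d$,
$$\mathcal D(k,d):=\sum_{j\ge k}E\|\psi(T_{j+d})-\psi(T_j)\|^2=E\|\psi_{T_l}-\psi_{T_k}\|_u^2\le3(k+l)\mathcal E+3\|g_k-g_l\|_u^2.\tag{A.5}$$
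Define the overlap $\rho(k,l)=\sum_t\min\{P(T_k=t),P(T_l=t)\}$. For a map $F$ into a normed space and points $x,y$ of that space,
$$\rho(k,l)\|x-y\|^2\le2E\|F(T_k)-x\|^2+2E\|F(T_l)-y\|^2.\tag{A.6}$$

Let $a$ be a support point of $\tau$. The support is infinite, so it contains two points $b$ and $b+ha$ with $h\ge1$. Then $\rho(1,1+h)>0$. Fix this $h$, and put $B_r=A_{1+(r+1)h}-A_{1+rh}$. Thus $W=\sum_{r\ge0}B_r$.

**Lemma 2.** *If $\delta$ is small enough, depending only on the law of $\tau$, there is an event $\Omega_1\subset\Omega_0$ of probability at least $0.9$ on which $\sum_rB_r^2<1$. Moreover,*
$$z\le1+\sqrt{10\,EN_n}.\tag{A.7}$$

*Proof.* By (A.4) and (A.6), $\|g_1-g_{1+h}\|_u^2\le C\mathcal E$. So $\mathcal D(1,h)\le C\delta$ by (A.5). Lemma 1 and Markov's inequality give $\sum_r\min\{1,B_r^2\}<1$ on a suitable $\Omega_1$. This forces $\sum_rB_r^2<1$.

At most $N_n$ of the $B_r$ are nonzero, so $|W|\le\sqrt{N_n}$ on $\Omega_1$. Finally, $\Omega_1$ meets the event $\{N_n\le10EN_n\}$. ∎

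From now on $\delta$ is this small. The next lemma applies when the number of summands cannot be recovered from their sum to within $1/\omega$.

**Lemma 3.** *Let $\omega>0$. Let $K\ge0$ be an integer random variable, independent of the $\tau_j$, with mean $\kappa\in[1,\infty)$ and*
$$\sum_t\big|E[e^{-\mathrm i\omega K};T_K=t]\big|\le1/4.\tag{A.8}$$
*Then $z\le C\sqrt\kappa\,(1+\omega\sqrt{EN_n})$.*

*Proof.* Let $K'$ be a conditionally independent copy of $K$ given $T_K$. Then
$$E\cos\omega(K-K')=E\big|E[e^{-\mathrm i\omega K}\mid T_K]\big|^2\le1/4.$$
Since $\cos x\ge1/2$ for $|x|\le1$, it follows that $P(|K-K'|\ge1/\omega)\ge1/6$.

The pairs $(K,T_K)$ and $(K',T_K)$ have the same law. Comparing both $g_K$ and $g_{K'}$ with $\psi_{T_K}$ by (A.4), we get $E\|g_K-g_{K'}\|_u^2\le4\kappa\mathcal E\le4\kappa$. Hence there are nonrandom $k<l$ with
$$d:=l-k\ge1/\omega,\qquad k+l+\|g_k-g_l\|_u^2\le36\kappa.$$
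By (A.5) and the triangle inequality, $\mathcal D(k,hd)\le h^2\mathcal D(k,d)\le C\kappa$.

There are $d$ integers $k_0\in(k,k+hd]$ with $k_0\equiv1\pmod h$. The corresponding progressions $k_r=k_0+rhd$ are disjoint. One of them therefore satisfies
$$\sum_rE\|\psi(T_{k_{r+1}})-\psi(T_{k_r})\|^2\le C\kappa/d.$$
Also $k_0\le C\kappa$ and $\mathcal E\le1\le36\kappa/d$. Put $D_r=A_{k_{r+1}}-A_{k_r}$. By Lemma 1 and Markov's inequality, there is an outcome in $\Omega_1$ at which
$$\sum_r\min\{1,D_r^2\}\le C\kappa/d,\qquad N_n\le10EN_n.$$

At this outcome, write $W=A_{k_0}+\sum_rD_r$. At most $C\kappa/d$ of the $D_r$ have $|D_r|>1$, and each is a sum of $d$ of the blocks $B_j$. Together with $A_{k_0}$, they involve at most $C\kappa$ blocks. By Lemma 2 and Cauchy–Schwarz, they contribute at most $C\sqrt\kappa$.

Among the other $D_r$, at most $1+N_n/d$ are nonzero, and their squares sum to at most $C\kappa/d$. They contribute at most $C\sqrt\kappa\,(1+\sqrt{N_n}/d)$. Since $d\ge1/\omega$ and $z\le1+|W|$, the lemma follows. ∎

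## Appendix B: Proof of results

*Proof of Theorem 1.* Take $\delta$ from Lemma 2. If the asserted inequality fails at $n$, then (A.1) holds with $z=\sqrt\delta\,n^\beta$.

Fix a small $\gamma>0$; constants may now depend on $\gamma$. Since $E\tau^{\alpha+\gamma/2}=\infty$, there are infinitely many powers of two $L$ with
$$q:=P(L\le\tau<2L)\ge L^{-\alpha-\gamma}.\tag{B.1}$$
At most $\lfloor n/L\rfloor$ excursions of length at least $L$ are completed by time $n$. Hence, for $n\ge L$,
$$EN_n\le(\lfloor n/L\rfloor+1)/q\le2nL^{\alpha+\gamma-1}.$$

Taking $n=L$ in (A.7) gives $z\le Cn^{(\alpha+\gamma)/2}$. If $\beta>\alpha/2$ and $\gamma$ is small, this is a contradiction for large $L$. In particular the case $\alpha=0$ is settled.

Now let $\alpha>0$ and $\gamma<\alpha/4$. Put $\sigma=1$ for part (i) and $\sigma=\alpha$ for part (ii), and set
$$\omega=L^{-\sigma}/20,\qquad\ell=L^{2\sigma-\alpha+4\gamma},\qquad n=\lceil L^{2\sigma+1-\alpha}\rceil.\tag{B.2}$$
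For large $L$, Lemmas 4 and 5 of Appendix C provide a $K$ satisfying (A.8) with $\kappa\le C\ell\log\ell$. Also $EN_n\le4L^{2\sigma+\gamma}$. Lemma 3 therefore gives $z\le L^{\sigma-\alpha/2+3\gamma}$ for large $L$. For small $\gamma$, this is a contradiction whenever
$$\beta>\frac{\sigma-\alpha/2}{2\sigma+1-\alpha}.$$
The right side is $(2-\alpha)/(6-2\alpha)$ for $\sigma=1$, and $\alpha/(2+2\alpha)$ for $\sigma=\alpha$. ∎

*Proof of Corollary 1.* We use the splitting of [4, 15]. After $X_j$ is drawn, toss an independent Bernoulli$(\eta)$ coin $\chi_j$ and put $Y_j=I_U(X_j)\chi_j$. If $Y_j=1$, draw $X_{j+1}$ from $\nu$; otherwise use the residual kernel. The times at which $Y_j=1$ form a renewal process. Its gaps have infinite mean, because the occupation measure of a cycle is a multiple of $\pi$.

Write $a_j=n^\beta w_{n,j}$. By dominated convergence, the assumed rate holds under every initial law. Start from $X_0\sim\nu$. Condition on all the $Y_j$, and on all the $X_j$ except those with $Y_{j-1}Y_j=1$. The excepted $X_j$ are then iid with law $\nu$.

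Resampling these variables preserves the law of the estimator, so it changes $n^\beta\tilde\lambda_n(I_{U'})$ by $O_P(1)$. Conditionally, the change is a weighted sum of iid, symmetric, bounded, nondegenerate variables. The Paley–Zygmund inequality therefore gives
$$\sum_ja_j^2Y_{j-1}Y_j=O_P(1).\tag{B.3}$$

If each $c_j\ge0$ is determined before $\chi_j$ is tossed, then
$$P\Big(\sum c_j>M^2\Big)\le(1+\eta^{-1})P\Big(\sum c_j\chi_j>M\Big)+\frac2{\eta M}.\tag{B.4}$$
Indeed, the first $c_j$ exceeding $M$, if there is one, has $\chi_j=1$ with probability $\eta$. Also, if we stop when $\sum\min(c_j,M)\chi_j$ first exceeds $M$, the stopped sum of the $\min(c_j,M)$ has mean at most $2M/\eta$. Markov's inequality gives (B.4).

Since $Y_{j-1}Y_j=I_U(X_{j-1})\chi_{j-1}\chi_j$, two applications of (B.4) turn (B.3) into $\sum_ja_j^2I_U(X_{j-1})=O_P(1)$.

Now start in $U$ and condition on $Y_0=1$, an event of probability $\eta$. Then $X_1\sim\nu$, so $\sum_ja_j^2I_U(X_j)=O_P(1)$. This sum bounds the predictable quadratic variation of the martingale $\sum_ja_jI_U(X_j)(\chi_j-\eta)$, which is therefore $O_P(1)$. It follows that
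$$\sum_jw_{n,j}Y_j-\eta\pi(U)=O_P(n^{-\beta}).$$
The proof of Theorem 1(i) uses only the renewal times, so it gives $\beta\le1-1/\sqrt2$. ∎

*Proof of Theorem 2.* (i) Let $\tau$ be supported on $a+b\mathbb Z$ with $b$ maximal. Gnedenko's local limit theorem [12, Theorem 4.2.1] states that
$$\sup_{t\in ka+b\mathbb Z}\big|a_kP(T_k=t)/b-v(t/a_k)\big|\to0.$$
Here $a_k$ is regularly varying, and the stable density $v$ is continuous and positive on $(0,\infty)$.

Since $\rho(1,1+h)>0$, we have $ha\in b\mathbb Z$. Summing over $t\in[a_k,2a_k]$, we find $r_0$ such that $\rho(k,l)\ge c$ whenever $2^{r_0}\le k\le l\le4k$ and $k\equiv l\equiv1\pmod h$.

Assume (A.1). For $r\ge0$, let $k_r$ minimize $e_k$ over the integers $k=1+hm$ with $2^{r+r_0}\le m<2^{r+r_0+1}$. Then $k_{r+1}\le4k_r$, and (A.3) gives
$$\sum_r\operatorname{Var}\psi(T_{k_r})\le\sum_rk_re_{k_r}\le2h\mathcal E.$$
By (A.6), $\sum_rE\|\psi(T_{k_{r+1}})-\psi(T_{k_r})\|^2\le C\delta$.

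For small $\delta$, Lemma 1 now yields an outcome in $\Omega_1$ with $\sum_r(A_{k_{r+1}}-A_{k_r})^2<1$. At most $1+\log_2n$ of these increments are nonzero, and $|A_{k_0}|\le C$ by Lemma 2. Thus $z\le C\sqrt{\log n}$, which proves (i).

(ii) Put $H(t)=(1-\log t/\log n)_+$, so that $w_{n,t}=H(t)-EH(t+\tau)$. Then
$$\tilde\lambda_n(I_\Delta)=H(T_1)+\sum_{k\ge1}\big\{H(T_{k+1})-E[H(T_{k+1})\mid T_k]\big\},$$
and $H(T_1)=1-O_P(1/\log n)$.

Karamata's theorem gives $E\log^r(1+\tau/t)\le CP(\tau>t)$ for $r=1,2$. So the martingale sum has variance at most
$$C(\log n)^{-2}\sum_{t\le n}u_tP(\tau>t).$$
Since $\sum_{s\le t}u_s\le1/P(\tau>t)$, each dyadic block contributes $O(1)$ to the last sum. The variance is therefore $O(1/\log n)$.

For general $f$, let $R_t=\sum_{j=1}^t(f-\lambda I_\Delta)(X_j)$. Its excursion sums are centered, and $E(\xi^*)^2<\infty$, so $R_t=O((1+N_t)^{0.6})$ a.s. The bound $EN_t\le1/P(\tau>t)$ and Borel–Cantelli along powers of two give $N_t=O(t^{1.1\alpha})$ a.s. Hence $R_t=O(t^{2\alpha/3})$ a.s.

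The weights decrease in $t$ and are at most $CP(\tau>t)/\log n$. Summation by parts gives
$$\tilde\lambda_n(f-\lambda I_\Delta)=O\Big(\sum_tw_{n,t}\,t^{2\alpha/3-1}\Big)=O(1/\log n)\quad\text{a.s.}\qquad∎$$

*Proof of Theorem 3.* Let $T_0$ now denote the first visit to $\Delta$. Let $V_k$ be the level of the $k$th excursion $[T_{k-1},T_k)$. All statements below hold almost surely for large $n$ and $i$, and implied constants may be random. We use the bounds
$$\tfrac12\le m_{i-1}\le\log L_i,\qquad 1\le q_iL_i\le m_i\le q_iL_i(1+\log L_i).$$

*Step 1: concentration.* Since $\sum_iK_i\sum_{j>i}q_j<\infty$, Borel–Cantelli gives
$$V_k\le i\quad\text{for all }k\le2K_i.\tag{B.5}$$

Bernstein's inequality [7, Theorem 2.10] says the following. If the $Y_j$ are iid and $E|Y_1|^r\le r!\,vc^{r-2}$ for all $r\ge2$, then $|\sum_{j\le k}(Y_j-EY_j)|$ exceeds $2\sqrt{kvx}+cx$ with probability at most $2e^{-x}$. For both chains,
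$$E[\tau^r;V_1\le i]\le r!\,2^r\sum_{j\le i}q_jL_j^r\le2\,r!\,q_i(2L_i)^r.$$
Take $x=4\log n$, and use a union bound and Borel–Cantelli. For all $k\le2n$ and $L=L_i\le n$, we obtain
$$\Big|\sum_{j\le k}\tau_jI(V_j\le i)-km_i\Big|\le\Lambda L(1+\sqrt{kq}).\tag{B.6}$$
For the loop chain, with $J_k=\#\{j\le k:V_j=i\}$, the same argument gives
$$|J_k-kq|\le\Lambda(1+\sqrt{kq}),\qquad\Big|\sum_{j\le k}\tau_jI(V_j<i)-km_{i-1}\Big|\le\Lambda\sqrt k.\tag{B.7}$$
In both algorithms $K\le\min\{K_i,n\}$ and $Kq\ge\Lambda^4$. So (B.5) and (B.6) imply
$$|T_k-km_i|\le2\Lambda L\sqrt{Kq}\qquad(k\le2K).\tag{B.8}$$

*Step 2: counting.* Call $t\ge1$ *active* if $f(X_t)\ne0$. Let $R\le K$. Suppose $G$ contains every active time of the excursions $k\le K-R$, and no active time of the excursions $k>K+R$. The excursion sums of $f$ and $|f|$ have finite variance. Applying the law of the iterated logarithm to both gives
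$$K^{-1}\sum_{t\in G}f(X_t)-\lambda=O\big((R+\Lambda\sqrt K)/K\big).\tag{B.9}$$
For Algorithm I, (B.8) and $m_i\ge qL$ allow $R=3\Lambda\sqrt{K/q}$. Its error is therefore $O(\Lambda/\sqrt{Kq})$.

*Step 3: Algorithm II.* We have
$$\max G\le Km_i+aL+b\le1.1Km_i\le n.$$
By (B.8), $G$ contains no time at or after $T_{2K}$.

Let $t$ be active in excursion $k+1$, where $k<2K$. The support of $f$ meets only finitely many shells, so $t-T_k$ is bounded by a constant. Writing $\mu=m_{i-1}$, we get from (B.5) and (B.7) that
$$|J_k-kq|\le a,\qquad|t-J_kL-k\mu|\le b.$$
Thus $t\in G$ if $k\le K$.

Suppose instead that $k>K$ and that $t\in G$ by virtue of a pair $(k',J')$ with $k'\le K$. Then
$$|(J_k-J')L+(k-k')\mu|\le2b,\qquad(k-k')q\le J_k-J'+2a.$$
If $J_k<J'$, these inequalities give $L\le2b+2a\mu/q$. But $b\le a/q\le2L/\Lambda$ and $\mu\le\log n$, so this is impossible. Hence $J_k\ge J'$, and $k-K\le2b/\mu\le4b$.

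We may thus take $R=4b+1$ in (B.9). The error of Algorithm II is $O(\Lambda/\sqrt K)$.

*Step 4: the schedule.* Given $n$, choose $i$ with $L=L_i\le n<L_{i+1}$. Three options are available for large $n$. Their errors are stated up to powers of $\log n$.

(a) If $n\le L^3$, use Algorithm I at level $i-1$ with $K=K_{i-1}$. This is admissible because $1/q_{i-1}\le\log L$ and $K_{i-1}m_{i-1}\le L$. The error is $L^{-\alpha/2}$.

(b) If $\alpha<1$ and $\Lambda^5L\le n\le L^3$, use Algorithm II at level $i$ with the largest admissible $K$. The error is $L^{-(2-\alpha)/2}+(L^{1-\alpha}/n)^{1/2}$.

(c) If $n\ge\Lambda^5L$, use Algorithm I at level $i$ with the largest admissible $K$. Here
$$K_iq\ge\frac{L_{i+1}^\alpha}{2\log^2L_{i+1}}\ge\frac{n^\alpha}{2\log^2n},$$
so the error is $n^{-\alpha/2}+(L/n)^{1/2}$.

For the star chain, use (a) when $n\le L^{1+\alpha}$ and (c) otherwise. Each error term is at most $n^{-\alpha/(2+2\alpha)}$. This proves (ii). It also proves (i) for $\alpha=1$, since $\beta^*(1)=\beta^{\rm rev}(1)$.

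For the loop chain with $\alpha<1$, use (a) when $n<\Lambda^5L$, use (b) when $\Lambda^5L\le n\le L^{3-\alpha}$, and use (c) otherwise. Up to powers of $\log n$, each error term is at most $n^{-\alpha/2}$ or $n^{-(2-\alpha)/(6-2\alpha)}$. This proves (i). ∎

## Appendix C: Some technical results

Let $\phi(\theta)=Ee^{\mathrm i\theta\tau}$, and assume $0<\alpha\le1$.

**Lemma 4.** *Let $0<\gamma<\alpha/4$, let $L$ be a large power of two satisfying (B.1), and define $\omega,\ell$ by (B.2). Here $\sigma=1$, or else $\sigma=\alpha$ and the chain is reversible. Then $|\phi(\theta)-e^{\mathrm i\omega}|\ge1/\ell$ for every real $\theta$.*

*Proof.* Suppose the inequality fails at $\theta$. As $L\to\infty$ we have $\ell\omega\to\infty$ and $\ell\omega^2\to0$. Hence
$$1-\operatorname{Re}\phi(\theta)\le2/\ell,\qquad\omega/2\le\operatorname{Im}\phi(\theta)\le2\omega.\tag{C.1}$$
Let $p$ be the greatest common divisor of the support of $\tau$. By periodicity we may take $|\theta|\le\pi/p$, and then (C.1) forces $\theta\to0$ as $L\to\infty$.

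Since $E\tau^{\alpha-\gamma}<\infty$ and $\sin^2x\le2(1-\cos x)$, Cauchy–Schwarz gives
$$|E[\sin\theta\tau;\tau>x]|\le Cx^{(\gamma-\alpha)/2}\ell^{-1/2}.\tag{C.2}$$

We claim that $|\theta|<1/L$. Suppose to the contrary that $y=1/|\theta|\le L$.

First let $\sigma=1$. For large $L$ we have $P(\tau\le y)\ge1/2$, so $|E[\sin\theta\tau;\tau\le y]|\ge1/(4y)$. With $x=y$, the right side of (C.2) is at most $CL^{-3\gamma/2}/y$. Thus $|\operatorname{Im}\phi(\theta)|\ge1/(8L)>2\omega$, contradicting (C.1).

Next let the chain be reversible and $\sigma=\alpha$. The restriction $Q$ of the transition operator to $\Delta^c$ is a self-adjoint contraction in $L^2(\pi)$. With $v=I_{\Delta^c}PI_\Delta$, we have
$$P(\tau=t)=\langle v,Q^{t-2}v\rangle\qquad(t\ge2).$$
It follows that $P(\tau=t)\le P(\tau=s)$ whenever $s$ is even and $2\le s\le t$. In particular, $P(\tau=s)\ge q/L$ for all even $s$ with $2\le s\le L$. Since $1/L\le|\theta|\le1$,
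$$1-\operatorname{Re}\phi(\theta)\ge\frac qL\sum_{j=1}^{L/2}(1-\cos2j\theta)\ge cq\ge cL^{-\alpha-\gamma}>2/\ell.$$
This again contradicts (C.1), and the claim is proved.

Now $|\theta|<1/L$, so the values $L\le\tau<2L$ contribute at least $cq\theta^2L^2$ to $1-\operatorname{Re}\phi(\theta)$. By (B.1) and (C.1),
$$|\theta|\le CL^{-1+(\alpha+\gamma)/2}\ell^{-1/2}.$$
Also $E[\tau;\tau\le L]\le CL^{1-\alpha+\gamma}$. Combining these bounds with (C.2) at $x=L$ gives
$$|\operatorname{Im}\phi(\theta)|\le CL^{-\alpha/2+3\gamma/2}\ell^{-1/2}=CL^{-\sigma-\gamma/2}<\omega/2.$$
This contradicts (C.1). ∎

**Lemma 5.** *If $\ell\ge2$ and $|\phi(\theta)-e^{\mathrm i\omega}|\ge1/\ell$ for all $\theta$, then (A.8) holds for some $K$ with $1\le EK\le C\ell\log\ell$.*

*Proof.* Let $K$ be the sum of $r$ independent geometric variables on $\{0,1,\dots\}$, each of mean $\ell$. Then $E\zeta^K=(1+\ell(1-\zeta))^{-r}$ for $|\zeta|\le1$.

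For $\zeta=e^{-\mathrm i\omega}\phi(\theta)$ we have $\operatorname{Re}(1-\zeta)\ge0$ and $\ell|1-\zeta|\ge1$. Hence
$$|Ee^{-\mathrm i\omega K+\mathrm i\theta T_K}|=|E\zeta^K|\le2^{-r/2}.$$
By Fourier inversion, each term of (A.8) is at most $2^{-r/2}$.

Put $a=\alpha/2$. Subadditivity of $x^a$ gives $ET_K^a\le r\ell E\tau^a$. Splitting the sum in (A.8) at $t=2^{r/4}$, we bound it by
$$(2^{r/4}+1)2^{-r/2}+r\ell\,2^{-ar/4}E\tau^a.$$
This is at most $1/4$ for $r=\lceil C\log\ell\rceil$ with $C$ large. ∎
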